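# Random Limits of Mixed Time Scale Algorithms: A Sharp Threshold for the Frozen State Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The small step limits of a mixed time scale algorithm solve an ODE computed from the "frozen state" system. We ask which solutions are chosen when the ODE has many. Suppose that the updates are bounded and that their frozen covariance is uniformly nondegenerate. Suppose also that two Poisson equations of the frozen system have bounded solutions that are Hölder in the parameter, with exponent above 1/2. We prove that the algorithm then has the same limit points as a diffusion built from the frozen mean and covariance.

For Lipschitz algorithms with a bounded fast state and uniformly ergodic input, the Hölder condition holds if the frozen recursion contracts in the mean of order 1/2. This order is sharp. Two smooth algorithms that contract in every smaller order, and have identical stationary frozen updates, can choose opposite solutions. Nonuniqueness occurs even for analytic algorithms. For every order below 1 we give one, with a single recurrent neuron, whose limits eventually perform a simple random walk from every initial state.

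## 1 Introduction

An adaptive algorithm with memory has the form

$$W_{k+1}=W_k+\mu\times\text{“update”},$$

where $\mu$ is small and the update is read off a filter or recurrent network that is itself driven by $W_k$. The usual analysis freezes the parameter at a value $w$, lets the filter reach equilibrium, and records the mean update $G(w)$ [3, 16]. Bucklew and Kurtz [6] justified this procedure under weak assumptions, showing that every limit point of the algorithm solves $\dot w=G(w)$. They pointed out that the limit might be random, and identified it when the ODE has a unique solution.

This leaves a basic question open. Does the frozen state system determine the limit of the algorithm, or only an equation that the limit satisfies?

We show that the answer depends on how the fast recursion forgets its initial state. Consider Lipschitz algorithms with bounded updates, a bounded fast state and uniformly ergodic input. Call one *contractive of order $s$* if the $s$th moment of the distance between two frozen copies, fed the same input, contracts geometrically. There are three regimes.

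| Order | Small step limit |
|---|---|
| $s=1$ | It is deterministic and is determined by the frozen mean. |
| $1/2\le s<1$ | It can be random from every initial state. If the frozen covariance is uniformly nondegenerate, the frozen mean and covariance determine the limit points. |
| $s<1/2$ | Even the entire law of the stationary frozen updates need not determine it. |

The first line is essentially classical [3]. The other two are the subject of this paper. The positive result is a selection principle: the algorithm chooses among the solutions of its ODE exactly as a small Gaussian perturbation of that ODE does.

Selection by small Gaussian noise was studied in one dimension by Bafico and Baldi [1]. Its random outcome is known in turbulence as spontaneous stochasticity [4]. The diffusion approximations of [2, 8, 14] do not connect this theory to algorithms, because they assume at least a Lipschitz mean field. The closest of them, by De Simoi, Liverani, Poquet and Volk [8], couples a smooth fast–slow map to a diffusion. Approximation results for Hölder coefficients, such as [15], concern noise of fixed size. For discontinuous stochastic approximation, Borkar and Shah [5] confine the limits to a set of solutions but do not identify their law. We know of no earlier selection principle for a general class of mixed time scale algorithms.

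Section 2 states the results and verifies their hypotheses. Section 3 gives three examples that establish sharpness. Section 4 discusses their scope, and the appendix proves the limit theorem.

## 2 Development

We use the model of [6], with its two input sequences merged into one:

$$W_{k+1}=W_k+\mu H(W_k,U_{k+1},\eta_{k+1}),\tag{1}$$
$$U_{k+1}=F(U_k,W_k,\eta_{k+1}).\tag{2}$$

Here $W_k\in\mathbb R^d$, $U_k$ lies in a complete separable metric space $(E_U,\rho)$, and $\{\eta_k\}$ is a Markov chain on a Polish space. The functions $F$ and $H$ are measurable, and **$H$ is bounded throughout**. The initial state is nonrandom, with $W_0=w_0$.

Put $Z_k=(U_k,\eta_k)$ and $W_\mu(t)=W_{[t/\mu]}$. A *limit point* is a weak limit of $W_\mu$ in the Skorohod space along a sequence $\mu\to0$. Since the steps are $O(\mu)$, every such sequence has a convergent subsequence, and limit points have Lipschitz paths.

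The frozen state system is $\hat U_{k+1}=F(\hat U_k,w,\eta_{k+1})$. Let $P_w$ be the transition function of $\hat Z_k=(\hat U_k,\eta_k)$, and write $Pf(w,z)=\int f(w,z')P_w(z,dz')$. The letters $c,C$ denote positive constants that do not depend on $\mu$.

### 2.1 Limit Theorem

Let $\mathcal C^\alpha$ be the class of bounded measurable functions $f(w,z)$ that are $\alpha$-Hölder in $w$, uniformly in $z$. We use three assumptions.

**A1)** There are $G(w)$ and $\chi(w,z)$ in $\mathcal C^\alpha$ such that

$$D(w,z,z')=H(w,z')+\chi(w,z')-\chi(w,z)-G(w)$$

has mean zero under $P_w(z,dz')$, for all $w,z$.

**A2)** There are symmetric matrix functions $\Sigma(w)$ and $\psi(w,z)$ in $\mathcal C^\alpha$ such that, for all $w,z$,

$$\int DD^T(w,z,z')\,P_w(z,dz')+P\psi(w,z)=\Sigma(w)+\psi(w,z).$$

**A3)** $\Sigma(w)\ge cI$ for all $w$.

Define the *frozen state diffusion* by

$$dX_\mu=G(X_\mu)\,dt+\sqrt\mu\,\Sigma(X_\mu)^{1/2}\,dB,\qquad X_\mu(0)=w_0.\tag{3}$$

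An equation with bounded measurable drift and bounded, continuous, uniformly positive covariance has a solution that is unique in law and strong Markov [17, Ch. 7]. This applies to (3).

**Theorem 2.1.** *Assume A1–A3 with $1/2<\alpha<1$, and put $\delta_\mu=\mu^{\alpha-1/2}\log(1/\mu)$. For every $T$ there is a constant $C$, independent of the initial state, such that for $\mu\le1/2$ the algorithm and the diffusion can be coupled with*

$$P\Big\{\sup_{t\le T}|W_\mu(t)-X_\mu(t)|>C\delta_\mu\Big\}\le C\delta_\mu.$$

*In particular, $W_\mu$ and $X_\mu$ converge along the same sequences $\mu\to0$ and to the same limits.*

The appendix contains the proof.

**Remark 1.** For a stationary frozen chain, $\sum_{k\le n}(H(w,\hat Z_k)-G(w))$ differs by a bounded amount from a martingale with increments $D$. Hence

$$G(w)=E\,H(w,\hat Z_0),\qquad \Sigma(w)=\lim_n\frac1n\operatorname{Cov}\sum_{k=1}^nH(w,\hat Z_k).$$

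Both coefficients of (3) are thus statistics of the stationary frozen updates. The use of the correctors $\chi$ and $\psi$ follows the Poisson equation method of [3].

**Remark 2.** Assume only A1, with any $\alpha>0$. Put $D_{k+1}=D(W_k,Z_k,Z_{k+1})$ and

$$x_k=\mu^{-1}W_k+\chi(W_k,Z_k)-\chi(W_0,Z_0).$$

Since $\chi(W_{k+1},Z_{k+1})-\chi(W_k,Z_{k+1})=O(\mu^\alpha)$, we have

$$x_{k+1}=x_k+G(W_k)+D_{k+1}+O(\mu^\alpha).\tag{4}$$

Summing and applying Doob's inequality shows that every limit point solves $\dot w=G(w)$, as in [6].

**Remark 3.** Equation (4) suggests the threshold. Its last term is a drift that the stationary frozen updates do not reveal. Over $1/\mu$ steps it can move the parameter by $\mu^\alpha$, while the noise moves it by $\mu^{1/2}$. Both displacements vanish, but either can decide between two solutions of the ODE.

### 2.2 Contraction in the Mean

#### 2.2.1 Regularity of the Frozen State System

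Let $0<s\le1$. The algorithm is *contractive of order $s$* if the following hold for some $L\ge1$ and $\theta<1$.

**B1)** The metric $\rho$ is bounded, and $F$ and $H$ are $L$-Lipschitz in $(w,u)$ for every value of the input.

**B2)** The laws of $\eta_n$ from any two initial values are within $L\theta^n$ in total variation.

**B3)** For every $w$ and $\eta_0$, frozen copies started at $u,u'$ and fed the same input satisfy

$$E\,\rho(\hat U_n,\hat U_n')^s\le L\theta^n\rho(u,u')^s.$$

Conditions of this kind are standard for iterated random functions [9]. By Jensen's inequality, each order implies all smaller ones. The next lemma also covers discontinuous recursions.

**Lemma 2.1.** *A1 and A2 hold for every $\alpha<s$ in either of the following cases.*

*(i) The algorithm is contractive of order $s$. In this case $G$ is $s$-Hölder.*

*(ii) $H\in\mathcal C^s$, the map $w\mapsto P_w(z,\cdot)$ is $s$-Hölder in total variation uniformly in $z$, and for some $\theta<1$ we have $\|P_w^n(z,\cdot)-P_w^n(z',\cdot)\|_{TV}\le L\theta^n$ for all $w,z,z',n$.*

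**Proof.** Let $0<\beta\le s$. In case (i), let $\mathcal H^\beta$ consist of the bounded measurable functions that are $\beta$-Hölder in $(w,u)$, uniformly in $\eta$. In case (ii), let $\mathcal H^\beta=\mathcal C^\beta$. We claim that for $f\in\mathcal H^\beta$:

- the Hölder constant of $P^nf$ is at most $C(n+1)$;
- the oscillation of $P^nf$ in $z$ decays geometrically, uniformly in $w$.

In case (ii), the first claim follows by replacing $P_w$ with $P_{w'}$ one factor at a time. The second is assumed.

In case (i), change the parameter from $w$ to $w'$ one step at a time. Each change moves the state by at most $L|w-w'|$, and B3 damps its effect. Since $\rho^\beta$ is a metric,

$$E\,\rho(\hat U_n^{w,u},\hat U_n^{w',u'})^\beta\le C\big(\rho(u,u')^\beta+|w-w'|^\beta\big).$$

So the Hölder constant of $P^nf$ is in fact bounded in $n$. Next split $n=n_1+n_2$ into nearly equal parts and fix $u_0$. By B3 and the boundedness of $\rho$, $P^{n_2}f(w,u,\eta)$ is geometrically close to $P^{n_2}f(w,u_0,\eta)$. Applying $P^{n_1}$ and B2 to the latter function proves the second claim.

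Since $P^{n+1}f$ is an average of values of $P^nf$, the sequence $P^nf$ converges geometrically to a function $\bar f(w)$. In case (i), $\bar f$ is $\beta$-Hölder. Put

$$\mathcal Rf=\sum_{n\ge0}(P^nf-\bar f),\qquad\text{so that}\qquad \mathcal Rf-P\mathcal Rf=f-\bar f.$$

For arguments a small distance $r$ apart, use the Hölder bound for $n\le C\log(1/r)$ and the geometric bound afterwards. The increments of $\bar f$ and $\mathcal Rf$ are then $O(r^\beta\log^2(1/r))$. Both functions therefore lie in $\mathcal H^{\beta'}$ for every $\beta'<\beta$.

Take $G=\bar H$ and $\chi=P\mathcal RH$. Then $D=\mathcal RH(w,z')-\chi(w,z)$, which gives A1. The conditional covariance of $D$ is $M=P(\mathcal RH\,\mathcal RH^T)-\chi\chi^T$, which lies in $\mathcal H^\beta$ for every $\beta<s$. Taking $\Sigma=\bar M$ and $\psi=\mathcal RM$ gives A2. $\square$

For example, a hard limiter $\operatorname{sgn}(w\cdot u+\eta)$ with bounded $u$ and i.i.d. input meets the total variation Hölder condition in (ii) whenever the distribution function of $\eta$ is $s$-Hölder.

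#### 2.2.2 The Three Regimes

**Theorem 2.2.** *(a) If the algorithm is contractive of order $1$, then $G$ is Lipschitz and $W_\mu$ converges to the unique solution of $\dot w=G(w)$, $w(0)=w_0$.*

*(b) If it is contractive of order $1/2$ and satisfies A3, then Theorem 2.1 applies for some $\alpha>1/2$. Its limit points therefore depend only on $G$, $\Sigma$ and $w_0$.*

**Proof.** Part (a) follows from Lemma 2.1 and Remark 2.

For (b), choose $n$ with $L\theta^n\le1/2$. The ratio $\rho(\hat U_n,\hat U_n')/\rho(u,u')$ is at most $L^n$. For $s>1/2$ its $s$th moment is therefore at most $L^{n(s-1/2)}/2$, which is below 1 when $s$ is close to $1/2$. Iterating with the Markov property gives B3 for this $s$. Now apply Lemma 2.1 and Theorem 2.1. $\square$

Neither order can be lowered. Moreover, every zero-noise limit of a bounded field of Hölder exponent above $1/2$ arises from an algorithm.

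**Theorem 2.3.** *(a) For every $s<1$ there is an algorithm with analytic $F$ and $H$, contractive of order $s$ and satisfying A3, with the following property. From every initial state and under every limit point, one coordinate, sampled at equally spaced times after a bounded transient, is a simple symmetric random walk.*

*(b) There are two smooth algorithms, contractive of every order $s<1/2$ and satisfying A3, that have the same fast recursion and, for every $w$, the same stationary frozen updates. Started from a certain common state, they have no limit point in common.*

*(c) Let $G:\mathbb R^d\to\mathbb R^d$ be bounded and Hölder with exponent above $1/2$. There is an algorithm, contractive of order $1/2$, whose limit points from any $w_0$ are exactly the limit points, as $\varepsilon\to0$, of $dX=G(X)dt+\varepsilon\,dB$, $X(0)=w_0$.*

The three parts are proved in the three examples below.

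## 3 Applications

The examples use i.i.d. *gates* $\gamma_k\in\{0,2\}$ with $P\{\gamma_k=2\}=2^{-\kappa}$, where $0<\kappa<1$. A gate is open when it equals 2, and it acts like dropout on a feedback connection. Since $E\gamma_k^s=2^{s-\kappa}$, a fast recursion with Lipschitz constant $\gamma_k$ satisfies B3 for every $s<\kappa$. The variables $\xi_k,\xi_k'$ are independent fair signs, independent of the gates.

A run of open gates amplifies a small signal. Suppose $x>0$, $u_0\ge\tanh x$ and $u_{n+1}\ge\tanh(2u_n)$. From $\coth y\le1+1/y$ we get $1/u_n\le2+2^{-n}/x$ by induction. Thus

$$u_n\ge1/3\quad\text{whenever }2^nx\ge1.\tag{5}$$

The resulting power laws are of the kind found by Kesten [12] and by Derrida and Hilhorst [7].

In Examples 1 and 2 the fast state space is compact, the maps are continuous, and a closed gate erases the past. Both examples therefore satisfy the hypotheses of [6], including uniqueness of the frozen stationary distribution.

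**Example 1.** Choose $\kappa\in(\max(s,1/2),1)$, write $W=(p,q)$, and let

$$
\begin{aligned}
U_{k+1}&=\tanh(\gamma_{k+1}U_k+\sin p_k),\\
p_{k+1}&=p_k+\mu\,(A\,U_{k+1}\sin q_k+\xi_{k+1}),\\
q_{k+1}&=q_k+\mu\,(1+\xi'_{k+1}),
\end{aligned}
$$

with $E_U=[-1,1]$. The constant $A$ is chosen below.

Let $g(x)$ be the stationary mean of the neuron when $\sin p$ is frozen at $x$. It is odd and continuous. By (5),

$$g(x)\ge\tfrac13\,2^{-\kappa\lceil\log_2(1/x)\rceil}\ge x^\kappa/6,\qquad0<x\le1.\tag{6}$$

We have $G=(A\,g(\sin p)\sin q,\,1)$ and $\Sigma=\operatorname{diag}(\sigma^2(p,q),1)$ with $1\le\sigma^2\le C$. By Theorem 2.2(b), it suffices to study the limit points of (3). Its generator is invariant under reflection of $p$ in any point of $\pi\mathbb Z$.

Choose $A=\int_0^\pi dp/g(\sin p)$, which is finite by (6). In the limit, $q(t)=q_0+t$. Let $0\le t_0<t_1<\cdots$ be the times at which $q\in\pi\mathbb Z$, and call each interval $(t_j,t_{j+1})$ a phase.

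During a phase the lines $p=n\pi$ are alternately attracting and repelling, and their roles are exchanged in the next phase. By separation of variables and the choice of $A$, a solution that is off the repelling lines during a phase lies on an attracting line throughout its second half. Thus each phase collects solutions on a singular set from which the next phase releases them. A similar mechanism for non-Lipschitz ODEs is studied in [10].

*The limit leaves a repelling line at once.* By symmetry consider the line $p=0$ and a region $|p|<r\le1$, $\sin q>c_1>0$. Put

$$f(p)=(p^2+\nu^2)^{(1-\kappa)/2},\qquad\nu^{1+\kappa}=K\mu,\qquad y=p/\nu.$$

By (6), the generator $\mathcal L$ of (3) satisfies

$$\frac{\mathcal Lf}{1-\kappa}\ge\frac{c\,|y|^{1+\kappa}}{(1+y^2)^{(1+\kappa)/2}}+\frac{\sigma^2}{2K}\,\frac{1-\kappa y^2}{(1+y^2)^{(3+\kappa)/2}}.$$

For $|y|\le1$ the second term has a positive lower bound. For $|y|\ge1$ the first term dominates if $K$ is a large constant. Hence $\mathcal Lf\ge c_2>0$, uniformly in $\mu$ and $r$. By Dynkin's formula, the expected exit time from the region is at most $f(r)/c_2$.

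Let $\mu\to0$ and then $r\to0$. A limit path has probability zero of staying on the line throughout any given compact subinterval of the phase of positive length. A solution cannot reach a repelling line from outside. So the limit path is almost surely off the repelling lines during every phase. It follows that

$$\epsilon_j=\big(p(t_{j+1})-p(t_j)\big)/\pi\in\{-1,1\},\qquad j\ge1.$$

*The signs are independent and fair.* Fix $j\ge1$ and an interval $[t',t'']$ inside the second half of $(t_{j-1},t_j)$. The distance $\Delta$ from the diffusion to the attracting lines tends to zero in probability, uniformly on this interval. While $0<\Delta<1$ and $|\sin q|>c_1$, Itô's formula and (6) show that $\Delta^{1-\kappa}$ has drift at most $-c$, the second order term being negative. By optional stopping, the diffusion hits an attracting line during $[t',t'']$ with probability tending to one.

Reflect $p$ in that line from the hitting time onward. By symmetry and the strong Markov property, this preserves the law of the diffusion. In the limit it reverses $\epsilon_j,\epsilon_{j+1},\dots$ and leaves the earlier signs unchanged. Composing the reflections for $j$ and $j+1$ shows that the limit law is invariant under reversal of $\epsilon_j$ alone. The signs are therefore independent and fair, which proves Theorem 2.3(a).

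**Example 2.** Take $\kappa=1/2$. Let $\omega$ be smooth, with $0\le\omega\le1$, $\omega(q)=0$ for $q\le3$ and $\omega(q)=1$ for $q\ge4$. Consider the two algorithms

$$
\begin{aligned}
U_{k+1}&=\tanh(\gamma_{k+1}U_k+p_k),\\
V_{k+1}&=\tanh q_k-\tanh\big(\gamma_{k+1}(\tanh q_k-V_k)\big),\\
p_{k+1}&=p_k+\mu\,\big(\omega(q_k)U_{k+1}\pm10^4e_{k+1}+\xi_{k+1}\big),\\
q_{k+1}&=q_k+\mu\,(2+\xi'_{k+1}),
\end{aligned}
$$

where $e_{k+1}=\tanh q_k-V_{k+1}$ and $(U,V)\in[-1,1]\times[-2,2]$. Both are contractive of every order $s<1/2$, and $\Sigma\ge I$.

The filter $V$ tracks $\tanh q$, and $e$ is its tracking error. When the parameter is frozen, $e$ vanishes from the first closed gate onward. The stationary frozen updates of the two algorithms are therefore identical.

Start all four variables at zero. We show that, with the plus sign and for all small $\mu$,

$$P\{p_{[40/\mu]}\ge1\}\ge0.99.\tag{7}$$

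Reversing the signs of $p$, $U$ and $\xi$ then shows that, with the minus sign, $p_{[40/\mu]}\le-1$ with probability at least $0.99$. This proves Theorem 2.3(b).

Let $I_k^n$ be the indicator that the $n$ gates ending at time $k$ are all open. Its mean is $2^{-n/2}$, and $\operatorname{Cov}(I_k^n,I_{k+j}^n)\le2^{-n/2}2^{-|j|/2}$. By Chebyshev's inequality, a sum of consecutive $I_k^n$ with mean $M$ satisfies

$$P\{\text{sum}<M/2\}\le C/M.\tag{8}$$

*The hidden drift chooses the side.* We have $e_1=0$ and

$$e_{k+1}=\tanh\big(\gamma_{k+1}(e_k+\tanh q_k-\tanh q_{k-1})\big),\qquad k\ge1.$$

Since $q_k$ increases, $e_k\ge0$. For $k\le1/(2\mu)$ we have $q_k\le3/2$, so $\tanh q_k-\tanh q_{k-1}\ge\mu/6$. One open gate then gives $e\ge\tanh(\mu/3)$.

Put $n_0=1+\lceil\log_2(3/\mu)\rceil$. By (5), $e_k\ge I_k^{n_0}/3$ for $n_0<k\le1/(2\mu)$. Also $2^{-n_0/2}\ge\sqrt{\mu/12}$. By (8), with probability tending to one,

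$$\mu\sum_{k\le1/(2\mu)}e_k\ge\sqrt\mu/50.$$

Kolmogorov's inequality gives $\max_{k\le40/\mu}|\mu\sum_{j\le k}\xi_j|\le100\sqrt\mu$ with probability at least $0.996$. On these two events,

$$p_k\ge\sqrt\mu+\mu\sum_{j\le k}\omega(q_{j-1})U_j,\qquad\frac1{2\mu}\le k\le\frac{40}\mu.\tag{9}$$

The sum in (9) vanishes for $k\le1/\mu$. With probability tending to one, some gate is closed between times $1/(2\mu)+1$ and $1/\mu$. From then on, induction gives $U_k>0$ and $p_k\ge\sqrt\mu$ up to time $40/\mu$.

*The neuron amplifies the choice.* For $k\ge4/\mu$ we have $\omega(q_k)=1$. Put $n_1=\lceil\frac12\log_2(1/\mu)\rceil$ and $k_{n_1}=\lceil4/\mu\rceil$. For $n=n_1,\dots,1$, define

$$k_{n-1}=k_n+n+\lceil12\cdot2^{-n/2}/\mu\rceil.$$

Then $\mu k_0\le4+12\sum_{n\ge1}2^{-n/2}+o(1)<40$.

Suppose $p_k\ge2^{-n}$ for $k_n\le k\le40/\mu$, as is true for $n=n_1$. By (5), $U_k\ge I_k^n/3$ for $k_n+n<k\le k_{n-1}$. By (8), these indicators sum to at least $6\cdot2^{-n}/\mu$, outside an event of probability $C\mu2^n$. Then (9) gives $p_k\ge2^{-(n-1)}$ for $k_{n-1}\le k\le40/\mu$.

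The exceptional probabilities sum to $O(\sqrt\mu)$. The last stage gives $p_k\ge1$, which proves (7).

By Lemma 2.1, these two algorithms satisfy A1–A3 for every $\alpha<1/2$. So the exponent in Theorem 2.1 cannot be lowered either.

**Example 3.** Let $f$ be bounded and $\kappa$-Hölder, with $\kappa<1$. Differences of mollifications at successive dyadic scales give $f=\sum_{n\ge0}f_n$, where

$$|f_n|\le C2^{-n\kappa},\qquad|\nabla f_n|\le C2^{n(1-\kappa)}.$$

Take the fast state $(n,v)\in\{0,1,\dots\}\times\mathbb R^d$, with the Euclidean metric truncated at 1. An open gate sends $(n,v)$ to $(n+1,2v)$. A closed gate sends it to $(0,w)$. This recursion is Lipschitz in $w$ and has Lipschitz constant $\gamma_k$ in the state.

In frozen equilibrium, the state is $(n,2^nw)$ with probability $(1-2^{-\kappa})2^{-n\kappa}$. Hence

$$\tilde f(n,v)=\frac{2^{n\kappa}f_n(2^{-n}v)}{1-2^{-\kappa}}$$

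is a bounded Lipschitz function with frozen mean $f(w)$.

Apply this construction to $G$ with some $\kappa\in(1/2,1)$, and call the fast state $U$. By Lemma 2.1, the frozen covariance $\Sigma_0$ of $\tilde G(U)$ is bounded and Hölder with exponent above $1/2$. Apply the construction again to $\Sigma_0$, with independent gates and fast state $U'$. For a large constant $K$, put

$$H=\tilde G(U)+\big(KI-\tilde\Sigma_0(U')\big)^{1/2}\xi,$$

where $\xi$ is a fresh vector of independent fair signs at each step.

This algorithm is contractive of order $1/2$ and has mean field $G$. In the frozen system the two terms of $H$ are uncorrelated at all lags, so $\Sigma=\Sigma_0+(KI-\Sigma_0)=KI$. Theorem 2.2(b), with $\varepsilon^2=K\mu$, proves Theorem 2.3(c).

## 4 Discussion

A unique frozen equilibrium does not make the small step limit deterministic, even for an analytic algorithm. Rare runs of expansion in the fast recursion can put a cusp in the mean field, and the ODE can then amplify vanishing fluctuations to order one.

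With contraction of order $1/2$ and nondegenerate noise, the frozen state Monte Carlo method of [6] still has the necessary information, provided that the covariance is recorded along with the mean. Below that order, Example 2 shows that no statistic of the stationary frozen updates suffices in general. The choice can be made by the response of the fast state to the motion of the parameter, which freezing removes.

Theorem 2.1 does not assert that $W_\mu$ converges. It reduces that question to the zero-noise problem for (3), and Example 3 shows that this problem cannot be avoided. We have not treated unbounded updates or degenerate covariance. Finding a replacement for the frozen state system below order $1/2$ remains open.

## 5 Appendix

Gronwall's inequality gives no useful comparison over the whole time interval, because the ODE can separate nearby paths in finite time. We therefore compare laws, as Kulik and Scheutzow [13] do for delay equations with Hölder coefficients.

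We observe each process in Gaussian noise once per block of steps, and bound the total variation distance between the two observation records. Within a block we use Lindeberg's replacement method. The error in a block is bounded in terms of a conditional variance, and these variances have a bounded sum. The block errors therefore add in squares, like Hellinger distances of product measures. This is what reaches the exponent $1/2$.

### 5.1 Setting

We may assume that $\mu$ is small. Put

$$m=\lceil\mu^{-\alpha}\rceil,\quad\lambda=m^{-1/2},\quad\ell=\log(1/\mu),\quad h=\lambda\ell,\quad J=\lceil T/(\mu m)\rceil.$$

Then $h\sqrt J\le C\delta_\mu$, and we may assume $h\sqrt J\le1$.

Let $b$ be the convolution of $x\mapsto G(\mu x)$ with a fixed smooth, compactly supported probability density. Put $\phi(x)=x+b(x)$ and $S(x)=\Sigma(\mu x)$. By A1 and A2,

$$|b(x)-G(\mu x')|+|S(x)-S(x')|\le C\lambda^2(1+|x-x'|),\qquad|\nabla^nb|\le C_n\lambda^2\quad(n\ge1).\tag{10}$$

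Write $E_k$ for conditional expectation at time $k$. Call an adapted sequence with $x_0=w_0/\mu$ *admissible* if

$$
\begin{gathered}
x_{k+1}=\phi(x_k)+D_{k+1}+r_{k+1},\qquad E_kD_{k+1}=0,\\
E_k\big[D_{k+1}D_{k+1}^T+\psi_{k+1}\big]=S(x_k)+\psi_k+r_k',
\end{gathered}\tag{11}
$$

where all terms are adapted and, for every finite $p$,

$$|\psi_k|\le C,\qquad\|D_k\|_p\le C_p,\qquad\|r_k\|_p+\|r_k'\|_p\le C_p\lambda^2.$$

The sequence in (4) is admissible, with $\psi_k=\psi(W_k,Z_k)$. This follows from A1, A2 and (10), since $|x_k-W_k/\mu|\le C$.

The sequence $x_k=X_\mu(k\mu)/\mu$ is also admissible. Take $\psi_k=0$ and let $D_{k+1}$ be the stochastic integral over one step. The oscillation of the rescaled diffusion over one step has bounded moments, so (10) bounds $r$ and $r'$.

For an admissible sequence, define the observations

$$Y_j=x_{jm}+\sqrt m\,\zeta_j,\qquad0\le j\le J.$$

The $\zeta_j$ are independent standard Gaussian vectors, independent of the original filtration, and we adjoin them to it at time zero. Since $m\sup|\nabla b|\le C$, the inequalities of Gronwall and Burkholder give

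$$\Big\|\max_{i\le m}|x_{jm+i}-\phi^i(Y_j)|\Big\|_p\le C_p\sqrt m,\tag{12}$$

where $\phi^i$ is the $i$th iterate of $\phi$.

### 5.2 A Gaussian Reference Chain

Given $y\in\mathbb R^d$, put $S_i=S(\phi^i(y))$ and consider the chain

$$R_{i+1}=\phi(R_i)+S_i^{1/2}\zeta'_{i+1},\qquad0\le i<m,$$

with independent standard Gaussian $\zeta'_i$. For fixed $y$ its noise is additive. Let $Q_{i,k}=Q^y_{i,k}$ be its transition operator from time $i$ to time $k$.

Put $N_{i,k}g=(Q_{i,k}|g|^2)^{1/2}$, and note that $N_{i,j}N_{j,k}=N_{i,k}$. Define the function

$$[g]=\lambda^{-1}|\nabla g|+\lambda^{-2}|\nabla^2g|+\lambda^{-3}\ell^{-1}|\nabla^3g|.$$

All test functions below are bounded and smooth in $x$, with bounded derivatives. The constants do not depend on those bounds or on $y$.

**Lemma 5.1.** *Pointwise, $[Q_{i,m}g]\le C\,N_{i,m}[g]$ for $0\le i\le m$, and $[Q_{0,m}g]\le C\,N_{0,m}g$.*

**Proof.** Fix $i<k\le m$, and write $Q=Q_{i,k}$, $N=N_{i,k}$ and $n=k-i$. We first show that

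$$|\nabla Qg|\le C\,N\nabla g,\qquad|\nabla Qg|\le Cn^{-1/2}Ng.\tag{13}$$

The Jacobians $M_j=\partial R_j/\partial R_i$ are bounded by $(1+C\lambda^2)^m\le C$, which gives the first inequality. For $i<j\le k$, the matrix $M_j$ is determined before $\zeta_j'$ is drawn. Gaussian integration by parts gives

$$\nabla Qg=E\big[g(R_k)\,M_j^TS_{j-1}^{-1/2}\zeta_j'\big].$$

The weights for different $j$ are orthogonal. Averaging over $j$ and applying Cauchy–Schwarz gives the second inequality. This is the discrete form of the Bismut–Elworthy–Li formula [11].

By the chain rule,

$$\nabla Qg=Q\nabla g+\sum_{j=i}^{k-1}Q_{i,j}f_j,\qquad f_j=(\nabla b)^TQ_{j,j+1}\nabla Q_{j+1,k}g.\tag{14}$$

The operator $Q_{j,j+1}$ has a uniformly nondegenerate Gaussian kernel. So $Q_{j,j+1}u$ and its first two derivatives are bounded by $CN_{j,j+1}u$. With (10) and (13), this gives

$$|f_j|+|\nabla f_j|+|\nabla^2f_j|\le C\lambda^2N_{j,k}\nabla g.$$

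Differentiate (14) once. Use the last bound for the term $j=i$ and the second inequality of (13) for the others. The sum contributes at most $C\lambda^2\sqrt m\,N\nabla g=C\lambda N\nabla g$. Applying either inequality of (13) to $Q\nabla g$, we obtain

$$|\nabla^2Qg|\le C(N\nabla^2g+\lambda N\nabla g),\qquad|\nabla^2Qg|\le Cn^{-1/2}N\nabla g.\tag{15}$$

Split $Q$ at the middle of $[i,k]$, and combine the second inequalities of (15) and (13). This gives

$$|\nabla^2Qg|\le Cn^{-1}Ng,\tag{16}$$

the case $n=1$ being the kernel bound above.

Now differentiate (14) twice. By (16), the sum contributes at most $C\lambda^2\ell\,N\nabla g$. Applying (15) or (16) to $Q\nabla g$ gives

$$|\nabla^3Qg|\le C(N\nabla^3g+\lambda N\nabla^2g+\lambda^2\ell\,N\nabla g),\qquad|\nabla^3Qg|\le C\ell n^{-1}N\nabla g.\tag{17}$$

The first inequalities in (13), (15) and (17) prove the first assertion. One more split at the middle gives $|\nabla^3Q_{0,m}g|\le C\ell\lambda^3N_{0,m}g$. Together with (13) and (16), this proves the second. $\square$

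Let $\varphi$ be the centered Gaussian density with covariance $mI$. The Markov kernel that makes one observation and then runs the reference chain for one block is

$$\mathsf Kf(x)=\int\varphi(y-x)\,\big(Q^y_{0,m}f(\cdot,y)\big)(x)\,dy.$$

**Lemma 5.2.** *Let $|f|\le1$, $g=\mathsf Kf$ and $v=\mathsf K(f^2)-g^2$. Then $[g]+[g^2]+[v]\le C\sqrt v$.*

**Proof.** The norm of $\nabla^n\varphi/\varphi$ in $L^2(\varphi)$ is $C_n\lambda^n$. Leibniz's rule, Lemma 5.1 and Cauchy–Schwarz therefore give $[\mathsf Kf]\le C(\mathsf K(f^2))^{1/2}$. At a given point $x$, apply this bound to $f$ minus the constant $g(x)$. We get $[g]\le C\sqrt v\le C$.

It follows that $[g^2]\le C([g]+[g]^2)\le C\sqrt v$. The variance of $f^2$ under $\mathsf K$ is at most $4v$, so the same argument gives $[\mathsf K(f^2)]\le C\sqrt v$. These two bounds control $[v]$. $\square$

### 5.3 Comparison of the Observations

**Lemma 5.3.** *Let $\{x_k\}$ be admissible. Let $g$ and $v$ be functions of $x$ that may also depend on $Y_0,\dots,Y_j$, with $|g|\le1$, $0\le v\le1$ and $[g]+[v]\le C\sqrt v$. Then*

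$$\big|E\,g(x_{(j+1)m})-E\,Q^{Y_j}_{0,m}g(x_{jm})\big|\le Ch\Big(\sqrt{E\,v(x_{(j+1)m})}+h\Big).$$

**Proof.** Renumber time so that the block starts at zero, and use $y=Y_j$ in the reference chain. Put

$$u_i=Q_{i,m}g,\qquad v_i=Q_{i,m}v,\qquad a^2=\max_{i\le m}E\,v_i(x_i).$$

Lemma 5.1 gives $[u_i]+[v_i]\le C\sqrt{v_i}$. In particular $|\nabla v_i|\le C\lambda\sqrt{v_i}$, so $\sqrt{v_i}$ has Lipschitz constant $C\lambda$. Thus, for every $z'$,

$$[u_i](z')\le C\big(\sqrt{v_i(x_i)}+\lambda|z'-x_i|\big).\tag{18}$$

Fix $i<m$, and write $u=u_{i+1}$ and $z=\phi(x_i)$. Both are known at time $i$. Consider terms bounded by

$$\Theta\sup_{|z'-z|\le\Xi}|\nabla^nu(z')|,\qquad n\in\{1,2,3\},\quad\|\Theta\|_4\le C\lambda^{3-n},\quad\|\Xi\|_4\le C.$$

We have $\|z-x_{i+1}\|_4\le C$. By (18) and Hölder's inequality, each such term has expected absolute value at most $C\lambda^3\ell(a+\lambda)$. Write $\simeq$ for equality up to a bounded number of such terms or their conditional expectations.

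Define $\Phi_i=u_i(x_i)+\frac12\psi_i:\nabla^2u_i(x_i)$, where the colon is the trace inner product. Taylor's formula at $z$ gives

$$\Phi_{i+1}\simeq u(z)+\nabla u(z)\cdot D_{i+1}+\tfrac12\big(D_{i+1}D_{i+1}^T+\psi_{i+1}\big):\nabla^2u(z).$$

Each omitted term either contains $r_{i+1}$, which is $O(\lambda^2)$ in every $L^p$, or is a remainder involving $\nabla^3u$. By (11),

$$E_i\Phi_{i+1}\simeq u(z)+\tfrac12\big(S(x_i)+\psi_i\big):\nabla^2u(z).$$

On the other hand, $u_i(x)$ is the average of $u(\phi(x)+S_i^{1/2}\zeta')$ over $\zeta'$. Expand this average and its second derivative at $z$, using $\nabla\phi=I+O(\lambda^2)$ and $\nabla^2\phi=O(\lambda^2)$. The result is

$$\Phi_i\simeq u(z)+\tfrac12\big(S_i+\psi_i\big):\nabla^2u(z).$$

By (10) and (12), $\|S(x_i)-S_i\|_4\le C\lambda$. Hence $E_i\Phi_{i+1}\simeq\Phi_i$.

Sum over at most $m=\lambda^{-2}$ steps, and note that $E|\Phi_i-u_i(x_i)|\le C\lambda^2a$. For every $i\le m$ we get

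$$|E\,g(x_m)-E\,u_i(x_i)|\le Ch(a+\lambda).\tag{19}$$

The hypotheses also allow the choice $g=v$. With that choice, (19) gives $a^2\le E\,v(x_m)+Ch(a+\lambda)$. Therefore $a\le C(\sqrt{E\,v(x_m)}+h)$. Substituting in (19) with $i=0$ completes the proof. $\square$

**Lemma 5.4.** *For any two admissible sequences, the laws of $(Y_0,\dots,Y_J)$ are within $Ch\sqrt J$ in total variation.*

**Proof.** Let $\Psi(y_0,\dots,y_J)$ be measurable with $|\Psi|\le1$. Put $f_{J+1}=\Psi$, regarded as constant in $x$. For $j=J,\dots,0$, define

$$f_j=\mathsf Kf_{j+1},\qquad v_j=\mathsf K(f_{j+1}^2)-f_j^2,$$

where $\mathsf K$ acts on the variables $(x,y_j)$. These are functions of $x$ and $y_0,\dots,y_{j-1}$.

For an admissible sequence, write

$$\langle g\rangle_j=E\,g(x_{jm};Y_0,\dots,Y_{j-1}),\qquad\Lambda=\sum_{j=0}^J\langle v_j\rangle_j.$$

Apply Lemmas 5.2 and 5.3, and integrate out $\zeta_{j-1}$. For $1\le j\le J$ and $g=f_j$ or $g=f_j^2$, we obtain

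$$|\langle g\rangle_j-\langle\mathsf Kg\rangle_{j-1}|\le Ch\big(\langle v_j\rangle_j^{1/2}+h\big).\tag{20}$$

For $j=J+1$ the left side is zero, because $\Psi$ does not depend on $x$. By Cauchy–Schwarz, the right sides of (20) sum to at most $C(h\sqrt{J\Lambda}+Jh^2)$.

First take $g=f_j^2$. The sum defining $\Lambda$ telescopes up to these errors, so

$$\Lambda\le1+C\big(h\sqrt{J\Lambda}+Jh^2\big).$$

Since $h\sqrt J\le1$, it follows that $\Lambda\le C$. Now take $g=f_j$ and telescope again:

$$|E\,\Psi(Y_0,\dots,Y_J)-f_0(x_0)|\le Ch\sqrt J.$$

The number $f_0(x_0)$ is the same for both admissible sequences. $\square$

**Proof of Theorem 2.1.** Apply Lemma 5.4 to the admissible sequences of the algorithm and the diffusion. Couple their observation records so that they agree outside an event of probability $Ch\sqrt J\le C\delta_\mu$. Extend the coupling to the two paths by using their conditional distributions given the records.

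When the records agree, (12) compares both sequences with the same points $\phi^i(Y_j)$. Take the maximum over the $J$ blocks and multiply by $\mu$. Also account for the bounded corrector in (4) and for the oscillation of the diffusion within single steps. On the event of agreement, $\sup_{t\le T}|W_\mu(t)-X_\mu(t)|$ is then bounded by a random variable whose $L^p$ norm is at most

$$C_p\big(\mu J^{1/p}\sqrt m+\mu^{1-1/p}\big)\le C_p\,\mu^{1-\alpha/2-1/p}.$$

Since $\alpha<1$, we have $1-\alpha/2>\alpha-1/2$. For large $p$, Markov's inequality shows that this variable exceeds $\delta_\mu$ with probability at most $C\delta_\mu$. This proves the coupling bound. The statement about limits follows because $T$ is arbitrary. $\square$
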